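# Separating Disjoint Deterministic Sources with a Single Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study blind source separation when only the sum of the sources is observed. The sources are assumed to be *disjoint* in the sense of Furstenberg: they remain empirically independent however they are aligned in time. We prove that every bounded, centered stationary signal has a unique finest decomposition into mutually disjoint summands. We then give an algorithm that recovers the source waveforms from one noisy sensor. It requires finite-sample forms of disjointness and recurrence, irreducible sources, and noise that is nearly uncorrelated with the sources and with its own distant shifts. It uses no waveform model, and the sources may have identical power spectra. The running time is quasi-polynomial in the record length, and polynomial when the source correlations decay. For $n$ two-valued waveforms of bounded variation, driven by polynomial phases of bounded degree with random leading coefficients, polynomially many samples and operations suffice with high probability.

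## 1. Introduction

Independent Component Analysis (ICA) recovers independent sources from linear mixtures of them (Comon, 1994). Its usual theory concerns random sources, although its usual demonstrations use deterministic ones, such as a square wave and a sinusoid. Huang, György and Szepesvári (2015) addressed this discrepancy. For $d$ sources with nonzero kurtosis, $d$ sensors and nearly Gaussian noise, they bounded the error of a polynomial-time algorithm by the distance of the empirical source distribution from a product distribution.

Their theorem says that deterministic sources can be treated like random ones. In this paper we show that much more is possible for deterministic sources: under suitable conditions, **one sensor suffices for any number of them**. This fails for i.i.d. sources. If two independent sequences of random signs sum to zero at some time, the record does not reveal which of them was positive.

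The relevant property is disjointness (Furstenberg, 1967). Two nonconstant i.i.d. sources can always be coupled so as to be dependent. In contrast, periodic signals with rationally independent frequencies are empirically independent under every alignment. Furstenberg proved that an integrable signal can be filtered exactly from its sum with a disjoint one, and Garbit (2011) removed the integrability condition. These filters depend on the laws of the sources. Blind separation raises two further questions: does the sum determine those laws, and can the sources be computed from a finite record?

Earlier work covers different ground.

- Provable noisy ICA (Arora et al., 2012) and relaxations of independence (Schell, 2023; Mesters and Zwiernik, 2024) use an invertible mixing matrix.
- Overcomplete ICA (Goyal et al., 2014; Wang and Seigal, 2024) uses several sensors and recovers the mixing matrix, but not the waveforms.
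- Single-channel ICA by linear filters needs essentially disjoint spectra (Davies and James, 2007).
- Behr and Munk (2017) identify sources from one mixture using a known finite alphabet and weights that produce distinct sums.
- Lev et al. (2015) and Harchaoui et al. (2015) remove noise from a signal of unknown structure, but do not divide that signal into sources.

We answer both questions. First, every bounded, centered stationary signal has exactly one finest decomposition into disjoint summands. Second, we give a finite-sample separation algorithm for sources that are approximately disjoint, recurrent and irreducible. To our knowledge, this is the first single-sensor separation guarantee that needs no waveform model, no known alphabet and no spectral separation.

The algorithm searches for delays at which one source repeats. Subtracting the delayed record cancels that source, as in the pitch model of de Cheveigné (1993). We show that the differences at logarithmically many delays contain enough information to reconstruct the sum of all other sources. The reconstruction averages windows of the record, an idea shared with non-local denoising (Buades et al., 2005). Two tests then select the true sources from the resulting candidates.

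Section 2 gives the assumptions and Section 3 the main results. Uniqueness is proved in Section 4. Sections 5 and 6 develop the algorithm, and Section 7 verifies the assumptions for our examples.

### 1.1. Notation

Fix a window length $k$ and a stretch $I=\{1,\dots,K\}$. For a signal $y$, its *window* at time $t$ is $Y_t=(y(t),\dots,y(t+k-1))$. Windows carry the inner product $\langle u,v\rangle=k^{-1}\sum_h u_hv_h$.

A *field* is a map $F:I\to\mathbb R^k$. Fields carry the inner product $\langle F,G\rangle=K^{-1}\sum_{t\in I}\langle F_t,G_t\rangle$. The field of $y$ is $Y=(Y_t)_{t\in I}$, and its delay by $\tau$ is $Y^\tau=(Y_{t+\tau})_{t\in I}$.

A $K\times K$ matrix acts on fields by $(MF)_t=\sum_uM_{tu}F_u$. If $M$ is nonnegative, with row sums at most $a$ and column sums at most $b$, its operator norm is at most $\sqrt{ab}$.

We write $\operatorname{avg}$ for a uniform average and $(1\pm\varepsilon)p$ for a number between $(1-\varepsilon)p$ and $(1+\varepsilon)p$. Constants $C$ are absolute, and constants $C_r$ depend only on $r$.

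## 2. The Single-Sensor Problem

We observe

$$x(t)=s_1(t)+\dots+s_n(t)+e(t),\qquad 1\le t\le T+K+k, \tag{1}$$

where $s_i:\mathbb N\to[-1,1]$ is the contribution of source $i$ at the sensor and $e$ is noise. All these sequences are fixed. The assumptions involve a tolerance $\varepsilon$, an order $r\ge2$ and a correlation length $L\ge1$. Throughout, $k\ge r$ and $K\ge k/\varepsilon$.

**Assumption 2.1.** Each source has a labelling $c_i$ of the times $t\ge1$ by finitely many labels, such that $\|S_{i,t}-S_{i,u}\|\le\varepsilon$ whenever $c_i(t)=c_i(u)$. There are probability vectors $\pi_i$ on the labels, with $K\pi_i(a)\ge2L/\varepsilon$ for every label $a$, for which the following hold.

(i) *Incoherence.* For all $t,u$ and $i\ne j$, we have $|\langle S_{i,t},S_{j,u}\rangle|\le\varepsilon$ and $|\langle S_{i,t},\mathbf 1\rangle|\le\varepsilon$.

(ii) *Independence under delays.* For any $q\le r$ distinct sources $i_1,\dots,i_q$, delays $\tau_l\ge0$ and labels $a_l$, the fraction of $t\in I$ with $c_{i_l}(t+\tau_l)=a_l$ for all $l$ is $(1\pm\varepsilon)\prod_l\pi_{i_l}(a_l)$.

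(iii) *Recurrence.* For each $i$ there is a nonempty set $R_i\subseteq\{0,\dots,T\}$ with $\|S_i^\tau-S_i\|\le\varepsilon$ for all $\tau\in R_i$. For $j\ne i$, $t\in I$ and $\tau$ uniform in $R_i$, the label $c_j(t+\tau)$ has law $(1\pm\varepsilon)\pi_j$.

The labels and the sets $R_i$ are unknown to the algorithm. Condition (i) is an approximate version of separability in singular spectrum analysis (Golyandina et al., 2001). It allows the windows of every source to have identity covariance.

**Assumption 2.2.** There is $\nu\ge1$ such that, for $t,u\le T+K$, the noise windows satisfy $\|E_t\|\le\nu$ and $|\langle E_t,S_{i,u}\rangle|\le\varepsilon$. In addition, $|\langle E_t,E_u\rangle|\le\varepsilon$ whenever $|t-u|\ge L$.

We must also exclude sources that are themselves mixtures. Let $\mu(y)$ be the array of joint moments, of order at most $r$, of $(y(t),\dots,y(t+r-1))$ for $t$ uniform in $I$.

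**Definition 2.3.** Such an array is *$(\eta,\gamma)$-split* if there are independent centered random vectors $U,V\in\mathbb R^r$ with $\mathbb EU_1^2,\mathbb EV_1^2\ge\eta^2$ for which the following hold for all moments of order at most $r$:

- The moments of $U+V$ are within $\gamma$ of the array.
- The moments of $(U_1,\dots,U_{r-1})$ are within $\gamma$ of those of $(U_2,\dots,U_r)$, and likewise for $V$.

**Assumption 2.4.** For every $i$, $\|S_i\|\ge\sigma$ and $\mu(s_i)$ is not $(\eta,2\gamma)$-split. Here $0<\eta\le\sigma/100$ and $0<\gamma<1$.

These are finite versions of qualitative notions. Stationary processes are *mutually disjoint* if they are independent under every stationary coupling. A stationary process is *irreducible* if it is not distributed as the sum of two independent nonconstant stationary processes. A bounded sequence is *strictly ergodic* if its orbit closure under the shift is minimal and has only one invariant probability measure. That measure is the stationary process associated with the sequence.

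**Proposition 2.5.** *Let the sources be strictly ergodic, with nonzero, centered, irreducible and mutually disjoint processes. For some $\sigma>0$ and every $\eta\le\sigma/100$, there are $r$ and $\gamma$ with the following property. For every $\varepsilon$ and $L$, Assumptions 2.1 and 2.4 hold when $k$, then $K$, and then $T$ are chosen sufficiently large.*

**Example 2.6.** Every two-valued source satisfies the splitting condition of Assumption 2.4 with $r=4$ and $\gamma=\eta^4/9$. Indeed, let $q$ be the monic quadratic that vanishes at its two values. An $(\eta,2\gamma)$-split would give $\mathbb E q(U_1+V_1)^2\le32\gamma$. The term $2U_1V_1$ is orthogonal to the other terms of $q(U_1+V_1)$, so this expectation is at least $4\eta^4$, a contradiction.

**Example 2.7.** Let $s_i(t)=f_i(\alpha_it)$, where the $f_i$ are nonzero, continuous, centered functions on $\mathbb R/\mathbb Z$ and $1,\alpha_1,\dots,\alpha_n$ are rationally independent. These sources are strictly ergodic and mutually disjoint.

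They are also irreducible. In an independent splitting, each Fourier coefficient of the process has constant modulus and is a sum of two independent rotation-invariant variables. One of the two must vanish, so each harmonic belongs entirely to one summand. Any two harmonics are dependent, so they all belong to the same summand.

## 3. Main Results

Call a nonzero centered stationary process *prime* if it is not a sum of two nonzero centered disjoint processes. Summands are understood to be jointly stationary and square-integrable.

**Theorem 3.1.** *Every bounded, centered stationary process $x$ is the $L^2$ sum of a finite or countable family of mutually disjoint prime processes. The family is unique up to order, and its members are functions of $x$. Every decomposition of $x$ into centered, mutually disjoint processes is obtained by grouping these primes.*

The next theorem concerns individual sequences and finite records.

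**Theorem 3.2.** *Fix $r$. Suppose that Assumptions 2.1, 2.2 and 2.4 hold with $\varepsilon\le(\gamma\eta/(2n\nu))^{C_r}$. Given the record (1), the number $n$ and the numerical parameters of the assumptions, Algorithm 2 returns signals $\hat s_1,\dots,\hat s_n$ such that, after reordering,*

$$\frac1K\sum_{t=1}^K\big(\hat s_i(t)-s_i(t)\big)^2\le9\eta^2\qquad\text{for every }i. \tag{2}$$

*It uses $(T+K)^{C_r\log(2n/(\gamma\eta))}$ arithmetic operations. The number of operations is polynomial in $T+K$ if, in addition,*

$$\Big|\operatorname*{avg}_{\tau\in R_i}s_j(t+\tau)s_j(u+\tau)\Big|\le\varepsilon \tag{3}$$

*for all $j\ne i$ and all $t,u\le K+k$ with $|t-u|\ge L$.*

Since $K\ge1/\varepsilon$, the general bound is quasi-polynomial in the record length. Proposition 2.5 gives the following consequence.

**Corollary 3.3.** *Any finite family of sources as in Proposition 2.5 can be recovered from its noise-free sum, to any accuracy and on arbitrarily long stretches, by Algorithm 2 with suitable parameters.*

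For explicit rates, consider sources $s_i(t)=f_i(p_i(t))$. Here $p_i$ is a real polynomial of degree between $1$ and $D$, with leading coefficient $\alpha_i$. The waveform $f_i:\mathbb R/\mathbb Z\to[-1,1]$ is right-continuous and centered, has total variation at most $B$, and satisfies $\int f_i^2\ge2\sigma^2$. Assume that

$$\operatorname{dist}\Big(\sum_iq_i\alpha_i,\ \mathbb Z\Big)\ge\beta\,\|q\|_\infty^{-r-1} \tag{4}$$

for every nonzero $q\in\mathbb Z^n$ with at most $r$ nonzero entries. By a union bound, independent uniform $\alpha_i\in[0,1]$ satisfy (4) with probability at least $1-C_rn^r\beta$.

**Theorem 3.4.** *Fix $D$ and $r$, and let $\eta\le\sigma/100$. Consider sources as above whose limiting moment arrays are not $(\eta,3\gamma)$-split. Let the noise be i.i.d., centered and $\nu$-subgaussian. Then (2) is achieved with probability at least $1-p$, with record length and running time polynomial in*

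$$n,\quad B,\quad \nu,\quad 1/\beta,\quad 1/\gamma,\quad 1/\eta,\quad \log(1/p).$$

*For two-valued waveforms one may always take $r=4$ and $\gamma=\eta^4/13$.*

**Remark 3.5.** Take equal-amplitude square waves with phases $\alpha_it^2$. These sources have the same marginal law and the same flat power spectrum. Theorem 3.4 separates $n$ of them in polynomial time, although the algorithm makes no use of their form.

## 4. Uniqueness of the Decomposition

In this section processes are indexed by $\mathbb Z$ and identified with their values at time zero. Norms are $L^2$ norms, and $P_c$ is conditional expectation given the entire process $c$.

**Lemma 4.1.** *Let $x=a+b=c+d$, with all processes centered and jointly stationary. If $a,b$ are disjoint and $c,d$ are independent, then $a=P_ca+P_da$.*

*Proof.* Take two conditionally independent copies of all the processes given $c$. The first copy of $a$ and the second copy of $b$ form a stationary coupling, so they are independent. Hence $\langle P_ca,P_cb\rangle=0$. The same holds for $d$. Since $c=P_cx$ and $d=P_dx$,

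$$\|a\|^2+\|b\|^2=\|c\|^2+\|d\|^2=\|P_ca\|^2+\|P_da\|^2+\|P_cb\|^2+\|P_db\|^2 .$$

Centered functions of $c$ are orthogonal to centered functions of $d$. Thus Bessel's inequality is an equality for both $a$ and $b$. ∎

Taking $(c,d)=(x,0)$ shows that $a$ is a function of $x$. This is the square-integrable case of Furstenberg's filtering theorem.

*Proof of Theorem 3.1.* Call a centered process $a$ a *component* if $a$ and $x-a$ are disjoint. A stationary coupling of functions of processes lifts to a stationary coupling of the processes, by conditionally independent sampling. Consequently, every sub-sum of a mutually disjoint decomposition of $x$ is a component.

*Common refinements.* Let $x=\sum_la_l$ be a finite mutually disjoint decomposition. Let $c$ be a component and $d=x-c$. Lemma 4.1 gives $a_l=P_ca_l+P_da_l$, and we have $c=\sum_lP_ca_l$.

These pieces are mutually disjoint. In any stationary coupling, $P_ca_l$ and $P_da_l$ are independent, because $c$ and $d$ are disjoint. Their sum is therefore a copy of $a_l$, and it determines both pieces by the filtering theorem. The copies of the $a_l$ are independent by assumption.

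The components lie in the separable space of square-integrable functions of $x$. Refine successively by a dense sequence of components. This produces a tree of nonzero components in which each node is the sum of its children.

*Limits.* If $a'$ is below $a$, then $\|a-a'\|^2=\|a\|^2-\|a'\|^2$. Hence the nodes on each infinite path converge in $L^2$. The limit is a function of every node on its path, so limits along distinct paths are mutually disjoint. Let $s_1,s_2,\dots$ be the nonzero limits. They are orthogonal, hence countable in number, and $\langle x,s_i\rangle=\|s_i\|^2$.

Let $\operatorname{osc}$ denote essential supremum minus essential infimum. It is additive over independent summands. For $\theta>0$, the nodes with oscillation above $\theta$ therefore form a subtree with at most $\operatorname{osc}(x)/\theta$ maximal paths. Beyond some level, all such nodes lie on finitely many infinite paths.

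Since $\|a\|^2\le\operatorname{osc}(a)^2$, the remaining nodes at any level have total variance at most $\theta\operatorname{osc}(x)$. Letting the level tend to infinity and then $\theta$ to zero gives $x=\sum_is_i$. In the same way, every node is the sum of the limits below it.

*Uniqueness.* The sub-sums of $\sum_i s_i$ form a compact set that contains a dense set of components. Thus every component is a sub-sum.

Suppose that $s_i=u+v$ with $u,v$ nonzero and disjoint. The refinement argument shows that $u$ is a component. But $u$ is orthogonal to all $s_j$ with $j\ne i$, and it equals neither $0$ nor $s_i$, so it is not a sub-sum. Hence $s_i$ is prime. A sub-sum with two or more terms is not prime, which proves uniqueness. ∎

## 5. Generating Candidates: the CANCEL Algorithm

Set $\delta=(\gamma\eta/(2n))^{C_r}$ with a sufficiently large constant. By choosing the constant in Theorem 3.2, we may assume $\varepsilon\le(\delta/\nu)^C$ for any required absolute constant $C$.

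Let $\mathcal M$ be the set of nonnegative $K\times K$ matrices whose row and column sums are at most $n$ and whose entries are at most $n\varepsilon/L$.

To turn a field $F$ into a signal, average the entries $F_t(h)$ that have the same value of $t+h$, and clip the result to $[-b,b]$. Denote this signal by $\operatorname{sig}_b(F)$. Neither step increases the distance to the field of a signal bounded by $b$.

> **Algorithm 1 (CANCEL).** Input: the record and delays $\tau_1,\dots,\tau_m\in\{0,\dots,T\}$.
>
> 1. Let $X^*$ be the nearest point to $X$ in $\{MX:M\in\mathcal M\}$.
> 2. Let $W$ be the nearest point to $X$ in $\mathcal W=\{\sum_lM_l(X-X^{\tau_l}):M_l\in\mathcal M\}$.
> 3. Return the denoised signal $\tilde x=\operatorname{sig}_n(X^*)$ and the candidate $y=\operatorname{sig}_1(X^*-W)$.

Both projections are convex quadratic programs, and it suffices to solve them to accuracy $\varepsilon$.

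### 5.1. Analysis of CANCEL

Write $Z=\sum_iS_i$. Let $P_j$ be the matrix that averages over the level sets of $c_j$ in $I$. It is a doubly stochastic orthogonal projection with entries at most $\varepsilon/L$. By Assumption 2.1(i), the mean of $S_j$ over $I$ has norm at most $2\varepsilon$. Together with Assumption 2.1(ii), this gives

$$\|P_jS_j-S_j\|\le\varepsilon,\qquad \|P_jS_l^\tau\|\le C\varepsilon\quad(l\ne j,\ \tau\ge0). \tag{5}$$

Define a stochastic matrix $J_{j,\tau}$ by the following random move. From $t$, choose a uniform $v\in I$ with $c_j(v)=c_j(t)$. Then choose a uniform $u\in I$ with $c_j(u)=c_j(v+\tau)$. The column sums of this matrix are at most $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$, and

$$\|J_{j,\tau}S_j-P_jS_j^\tau\|\le\varepsilon .$$

Put $A_{j,\tau}=(P_j+J_{j,\tau})/2$. Then (5) yields

$$\big\|\tfrac12P_j(Z-Z^\tau)-(S_j-A_{j,\tau}S_j)\big\|\le Cn\varepsilon. \tag{6}$$

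Call a tuple $(\tau_1,\dots,\tau_m)\in R_i^m$ *good for $i$* if

$$\sum_{j\ne i}\|A_{j,\tau_1}\cdots A_{j,\tau_m}S_j\|\le\delta/2 .$$

**Lemma 5.1.** *We have $\|\tilde X-Z\|\le\delta$. If the tuple is good for $i$ and $m\le\lceil(4n/\delta)^4\rceil$, then $\|Y-S_i\|\le\delta$.*

*Proof.* For a row $w$ of a matrix in $\mathcal M$, Assumption 2.2 gives

$$\Big\|\sum_uw_uE_{u+\tau}\Big\|^2\le n^2\varepsilon+2Ln\,\frac{n\varepsilon}{L}\,\nu^2\le3n^2\nu^2\varepsilon. \tag{7}$$

Consider the matrices

$$M_l=\tfrac12\sum_{j\ne i}A_{j,\tau_1}\cdots A_{j,\tau_{l-1}}P_j .$$

They belong to $\mathcal M$, because $(1+3\varepsilon)^m\le2$ and multiplication on the left by a stochastic matrix does not increase the largest entry. Apply (6) and (7) to the telescoping identity

$$S_j-A_{j,\tau_1}\cdots A_{j,\tau_m}S_j=\sum_lA_{j,\tau_1}\cdots A_{j,\tau_{l-1}}(S_j-A_{j,\tau_l}S_j),$$

and sum over $j\ne i$. With $G=Z-S_i$, we obtain a point $W_0\in\mathcal W$ satisfying

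$$\|W_0-G\|\le\delta/2+Cmn^2\nu\sqrt\varepsilon .$$

Now let $W'\in\mathcal W$ be arbitrary. The contribution of source $i$ to $W'$ has norm at most $mn\varepsilon$, since $\tau_l\in R_i$. The contribution of the noise is bounded by (7). What remains is a combination of windows of the other sources, with total weight at most $2mn^2$ at each time. Therefore

$$|\langle S_i+E,W'\rangle|\le Cmn^2\nu^2\sqrt\varepsilon .$$

As $X=G+(S_i+E)$, the difference $\|X-W'\|^2-\|G-W'\|^2$ is constant on $\mathcal W$ up to twice this error. Comparing $W$ with $W_0$ gives

$$\|W-G\|\le\delta/2+Cmn^2\nu\varepsilon^{1/4}.$$

For Step 1, use the feasible matrix $\sum_jP_j$, together with (5), (7) and the bound $|\langle E,MX\rangle|\le Cn^2\nu^2\sqrt\varepsilon$. The same comparison gives $\|X^*-Z\|\le Cn^2\nu\varepsilon^{1/4}$. Both claims follow from the bound on $\varepsilon$. ∎

### 5.2. Few Delays Suffice

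Simply averaging $m$ delayed records reduces the energy of the unwanted sources by a factor of about $m$. The products in the definition of a good tuple reduce it by a factor of $2^m$.

**Lemma 5.2.** *For $m=\lceil2\log_2(4n/\delta)\rceil$, every source has a good $m$-tuple. Under (3), every source also has a good constant tuple $(\tau,\dots,\tau)$ of length $\lceil(4n/\delta)^4\rceil$.*

*Proof.* Fix $j\ne i$, and let $F$ be obtained from $P_jS_j$ by applying at most $m$ matrices of the form $A_{j,\tau}$. Then $F$ is a function of the label $c_j$ and has entries in $[-1,1]$. By Assumption 2.1(ii), each application changes its mean by at most $2\varepsilon$. Its $\pi_j$-mean therefore has norm at most $Cm\varepsilon$.

For $\tau$ uniform in $R_i$, Assumption 2.1(iii) now gives $\|\mathbb E_\tau J_{j,\tau}F\|\le Cm\varepsilon$. Thus

$$\mathbb E_\tau\|A_{j,\tau}F\|^2\le\tfrac14(2+3\varepsilon)\|F\|^2+\tfrac12\langle F,\mathbb E_\tau J_{j,\tau}F\rangle\le\tfrac12\|F\|^2+Cm\varepsilon .$$

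Choose the delays independently. Since $A_{j,\tau}P_j=A_{j,\tau}$, iteration gives

$$\mathbb E\sum_{j\ne i}\|A_{j,\tau_1}\cdots A_{j,\tau_m}S_j\|\le n\sqrt{2^{-m}+Cm\varepsilon}\le\delta/2 .$$

This proves the first claim.

Under (3), expanding the square as in (7) gives $\mathbb E_\tau\|P_jS_j^\tau\|^2\le3\varepsilon$. Hence $\mathbb E_\tau\|A_{j,\tau}S_j-S_j/2\|\le C\sqrt\varepsilon$. For $m=\lceil(4n/\delta)^4\rceil$, the powers of $A_{j,\tau}$ up to the $m$th have norm at most $2$, so

$$\mathbb E_\tau\|A_{j,\tau}^mS_j\|\le2^{-m}+C\sqrt\varepsilon\le\delta/(2n). \tag{8}$$

Summing over $j\ne i$ proves the second claim. ∎

## 6. Selecting the Sources

Let $\mathcal T$ consist of all tuples in $\{0,\dots,T\}^m$ with $m=\lceil2\log_2(4n/\delta)\rceil$. In the polynomial-time version, let $\mathcal T$ consist instead of the $T+1$ constant tuples of length $\lceil(4n/\delta)^4\rceil$.

> **Algorithm 2 (SEPARATE).**
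>
> 1. Run CANCEL on every tuple in $\mathcal T$.
> 2. Discard a candidate $y$ if $|\langle QY,\tilde X-Y\rangle|>5n\delta$ for some doubly stochastic matrix $Q$.
> 3. Discard $y$ if $\mu(y)$ is $(\eta,\gamma)$-split or $\|Y\|<\sigma/2$.
> 4. While candidates remain, output one of largest norm, say $\hat s$, and discard every $y$ with $\langle Y,\hat S\rangle>\|Y\|^2/2$.

Step 2 consists of two linear programs. In Step 3, Carathéodory's theorem allows $U$ and $V$ to have a number of atoms depending only on $r$. The test is then a sentence of fixed size over the reals, which quantifier elimination decides in $C_r$ operations.

**Lemma 6.1.** *A candidate with $\|Y-S_i\|\le\delta$ survives Steps 2 and 3.*

*Proof.* Incoherence gives $|\langle QS_i,Z-S_i\rangle|\le n\varepsilon$. Replacing $S_i$ and $Z$ by $Y$ and $\tilde X$ changes this inner product by at most $(n+3)\delta$.

The arrays $\mu(y)$ and $\mu(s_i)$ differ by at most $C_r\delta\le\gamma$. An $(\eta,\gamma)$-split of the former would therefore contradict Assumption 2.4. Finally, $\|Y\|\ge\sigma-\delta\ge\sigma/2$. ∎

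Conversely, every survivor belongs essentially to one source. The proof starts with a finite version of Lemma 4.1.

**Lemma 6.2.** *If $y$ survives Steps 2 and 3, then $\langle Y,S_i\rangle\ge\|Y\|^2-4\eta^2$ for some $i$.*

*Proof.* Let $\bar Y$ be the mean of $Y$ over $I$, and put $U_i=P_iY-\bar Y$.

*The candidate is nearly a sum of functions of single sources.* Apply Step 2 with $Q$ equal to the uniform matrix, to $P_i$, and to the identity. Using (5) and Lemma 5.1, we get

$$\|\bar Y\|^2=O(n\delta),\qquad \|U_i\|^2=\langle Y,S_i\rangle+O(n\delta),\qquad \|Y\|^2=\sum_i\langle Y,S_i\rangle+O(n\delta). \tag{9}$$

We also have $\langle Y,U_i\rangle=\|U_i\|^2$, and Assumption 2.1(ii) gives $\langle U_i,U_j\rangle=O(\varepsilon)$ for $i\ne j$. Consequently,

$$\Big\|Y-\sum_iU_i\Big\|^2\le Cn^2\delta. \tag{10}$$

*These functions are nearly stationary.* Let $u_i(t,h)$ be coordinate $h$ of $U_i$ at the label $c_i(t)$. It is defined for every $t$, bounded by $2$, and centered over $I$. Let $\rho_h$ be the root mean square, over $t\in I$, of $y(t+h)-\sum_iu_i(t,h)$. By (10), $\operatorname{avg}_h\rho_h^2\le Cn^2\delta$.

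For two coordinates $h,h'$, put

$$\Delta_i(t)=u_i(t+h',h)-u_i(t+h,h').$$

When summed over $i$, both terms approximate $y(t+h+h')$. Hence $\sum_i\Delta_i$ has root mean square at most $\rho_h+\rho_{h'}+Cn\sqrt\varepsilon$, where the last term accounts for the final $k$ times in $I$. Independence under delays gives $\operatorname{avg}_t\Delta_i(t)\Delta_j(t)=O(\varepsilon)$ for $i\ne j$. Therefore, for each $i$,

$$\big(\operatorname{avg}_t\Delta_i(t)^2\big)^{1/2}\le\rho_h+\rho_{h'}+Cn\sqrt\varepsilon. \tag{11}$$

Choose $r$ consecutive coordinates $h_0,\dots,h_0+r-1$ on which $\rho_h\le C_rn\sqrt\delta$. Let $\xi_1,\dots,\xi_n$ be independent, where $\xi_i$ has the law of $(u_i(t,h_0),\dots,u_i(t,h_0+r-1))$ for $t$ uniform in $I$.

By $r$-wise independence, the moments of $\sum_i\xi_i$ are within $C_rn^{r+1}\sqrt\delta\le\gamma$ of $\mu(y)$. By (11) for adjacent coordinates, the moments of each sub-sum of the $\xi_i$ are shift-invariant up to the same error.

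*Only one function is substantial.* Let $v_i$ be the variance of the first coordinate of $\xi_i$. Since $y$ survives Step 3, the $v_i$ cannot be divided into two groups that each total at least $\eta^2$.

If some $v_i\ge\eta^2$, the others therefore total less than $\eta^2$. If all $v_i<\eta^2$, adding them one at a time shows that their total is less than $3\eta^2$. In both cases, $\sum_{j\ne i}v_j<3\eta^2$ for some $i$.

Finally, take $h=h_0$ in (11) and average over $h'$. This gives $|\|U_j\|^2-v_j|\le C_rn\sqrt\delta$. By (9),

$$\|Y\|^2-\langle Y,S_i\rangle\le3\eta^2+C_rn^2\sqrt\delta\le4\eta^2. \qquad ∎$$

*Proof of Theorem 3.2.* By Lemmas 5.1, 5.2 and 6.1, each source has a surviving candidate within $\delta$ of it. Call such a candidate *accurate*. Attach every survivor to a source given by Lemma 6.2.

We show by induction that each round of Step 4 recovers a new source, removes all candidates attached to it, and retains the accurate candidates of the sources not yet recovered.

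Let the output $\hat s$ be attached to $i$. By induction, source $i$ is new and an accurate candidate for it is still present. Thus $\|\hat S\|\ge\|S_i\|-\delta$, and

$$\|\hat S-S_i\|^2\le\|S_i\|^2-\|\hat S\|^2+8\eta^2\le8\eta^2+2\delta. \tag{12}$$

Every survivor has $\|Y\|\ge50\eta$. If $y$ is attached to $i$, then

$$\langle Y,\hat S\rangle\ge\|Y\|^2-4\eta^2-3\eta\|Y\|>\|Y\|^2/2,$$

so it is removed. If $y$ is accurate for another source, then

$$\langle Y,\hat S\rangle\le\varepsilon+\delta+3\eta\|Y\|<\|Y\|^2/2,$$

so it is retained. Hence there are exactly $n$ rounds.

The left side of (2) exceeds $\|\hat S-S_i\|^2$ by at most $4k/K\le4\varepsilon$, so (12) implies (2). The running time is $|\mathcal T|$ times a polynomial in $T+K$. ∎

**Remark 6.3.** Later stretches of the record need only one more projection. For $\tau\le T$, project $X^\tau$ onto the set of fields $Q\hat S_i$, where $Q$ is stochastic with column sums at most $2$. Matching labels gives a point of this set within $C\eta$ of $S_i^\tau$. Every point of the set has inner product $O((n+\nu)\eta)$ with $X^\tau-S_i^\tau$. The projection therefore recovers $S_i^\tau$ with squared error $O((n+\nu)\eta)$.

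## 7. Verifying the Assumptions

### 7.1. Disjoint Sources

*Proof of Proposition 2.5.* Let $\Om_i$ be the orbit closure of $s_i$. Every invariant probability measure on $\prod_i\Omega_i$ is a stationary coupling, so it is the product measure. Time averages on this product therefore converge uniformly in the starting point, both for continuous functions and for indicators of sets with null boundary. This gives Assumption 2.1(i) for large $k$.

Partition $\Omega_i$ into finitely many sets of small diameter, each with null boundary and nonempty interior. To construct such a partition, place disjoint small balls around the points of a fine net and assign the remaining points using larger balls, choosing all radii so that the boundaries are null. By minimality, each cell has positive measure. Label each time by the cell that contains the corresponding shift of $s_i$. Condition (ii) and the lower bound on $K\pi_i(a)$ then hold for large $K$.

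For (iii), let $R_i$ consist of the return times up to $T$ to a sufficiently small ball around $s_i$ with null boundary, and take $T$ large.

It remains to check Assumption 2.4. Choose $\sigma$ below all the standard deviations of the sources. Suppose that, for every $r$, the limiting array of a source is $(\eta,1/r)$-split, by vectors $U^{(r)}$ and $V^{(r)}$. By Jensen's inequality, the even moments of their coordinates, up to order $r$, are at most $1+1/r$.

A diagonal subsequence therefore converges, with all moments, to independent processes $U,V$ with values in $[-1,1]$. They are stationary, their variances are at least $\eta^2$, and their sum has the law of the source. This contradicts irreducibility.

A split restricts to smaller orders. Thus, for all large $r$, no limiting array is $(\eta,1/r)$-split. Take $\gamma=1/(3r)$ and $K$ large. ∎

### 7.2. Polynomial Phases

*Proof of Theorem 3.4.* In this proof, constants may depend on $D$ and $r$. We take $L=1$, $k\ge1/\varepsilon$ and $\varepsilon=(\delta/(\nu(B+1)))^C$.

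*Equidistribution.* Let $\theta_i(t)$ be the vector of non-leading coefficients, modulo one, of the polynomial $h\mapsto p_i(t+h)$. Consider at most $r$ distinct sources with arbitrary delays. A nontrivial integer combination of the coordinates of their states $\theta_i$, with coefficients at most $H$, is a nonconstant polynomial in $t$. Its leading coefficient has the form in (4) with $0<\|q\|_\infty\le2^DH$, because the coordinates of each $\theta_i$ have distinct degrees in $t$.

By (4) and Weyl's inequality (Vaughan, 1997, Lemma 2.4), the corresponding exponential average over $N$ consecutive times is at most $C(H/\beta)^CN^{-c}$ for some $c>0$. The Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997) then shows that the joint states visit each box with a frequency within

$$C\beta^{-C}N^{-c} \tag{13}$$

of its volume, after decreasing $c$. This bound is uniform in the delays. Since the waveforms have bounded variation, Assumption 2.1(i) holds for polynomially large $k$.

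*Labels.* Suppose that each of $N$ consecutive phases is perturbed by at most $b$. Integrating (13) against the variation measure of $f_i$ shows that the mean squared change in the signal is at most

$$CB\,(b+\beta^{-C}N^{-c}). \tag{14}$$

Label time $t$ by the box containing $\theta_i(t)$ in a uniform grid of inverse-polynomial mesh. Then (14) gives the required diameter bound, and (13) gives condition (ii) for polynomially large $K$.

Let $R_i$ consist of the $\tau\le T$ for which $\theta_i(1+\tau)$ lies in a smaller inverse-polynomial box around $\theta_i(1)$. Applying (14) with $N=K+k$, and (13) over the $T+1$ delays, gives condition (iii) for polynomially large $T$.

Up to an error $C\varepsilon$, the moment array on any stretch of length $K$ is determined by the label frequencies on that stretch. Hence $\mu(s_i)$ is within $C\varepsilon$ of its limit, and Assumption 2.4 follows.

*Noise.* For $t\ne u$, the terms of $\langle E_t,E_u\rangle$ can be divided into two families, each consisting of independent centered variables. Bernstein's inequality and a union bound give Assumption 2.2, with $2\nu$ in place of $\nu$, once $k\ge C\nu^4\varepsilon^{-2}\log(n(T+K)/p)$. This is compatible with the polynomial choices above.

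*Constant tuples.* It remains to prove that $\mathbb E_{\tau\in R_i}\|A_{j,\tau}^mS_j\|\le\delta/(2n)$ for $j\ne i$ and $m=\lceil(4n/\delta)^4\rceil$.

Suppose first that $\deg p_j\ge2$, and let $t\ne u$. A nontrivial combination $qp_j(t+\tau)+q'p_j(u+\tau)$ is nonconstant in $\tau$. Its leading coefficient is $(q+q')\alpha_j$, or $q(t-u)\alpha_j\deg p_j$ when $q+q'=0$. The argument for (13) therefore applies to these two phases jointly with $\theta_i(1+\tau)$, with an extra factor polynomial in $K$. It gives (3) for polynomially large $T$, and (8) applies.

Now suppose that $\deg p_j=1$. Let $\Phi_b$ be the field of $f_j(p_j(t)+b)$. The labels are short arcs of the circle, so (14) gives

$$\big\|A_{j,\tau}\Phi_b-\tfrac12(\Phi_b+\Phi_{b+\alpha_j\tau})\big\|\le C\varepsilon .$$

Thus $A_{j,\tau}^mS_j$ is within $Cm\varepsilon$ of $\sum_lw_l\Phi_{l\alpha_j\tau}$, where $w_l=2^{-m}\binom ml$.

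Up to an error $C\varepsilon$, the inner product $\langle\Phi_b,\Phi_{b'}\rangle$ equals $\int f_j(z+b)f_j(z+b')\,dz$. This is a centered, $B$-Lipschitz function of $b-b'$. By condition (iii), $\alpha_j\tau$ is nearly uniform on arcs of length at most $\varepsilon$. The cross terms therefore have expectation $O((B+1)m\varepsilon)$, and

$$\mathbb E_\tau\|A_{j,\tau}^mS_j\|^2\le\sum_lw_l^2+C(B+1)m\varepsilon\le m^{-1/2}+C(B+1)m\varepsilon\le\Big(\frac{\delta}{2n}\Big)^2 .$$

Every source thus has a good constant tuple, and the proof of Theorem 3.2 applies to the polynomial-time version of Algorithm 2. The last assertion follows from the calculation in Example 2.6, since $48/13<4$. ∎

## 8. Conclusions

The decomposition of a bounded stationary signal into disjoint primes is determined by the signal alone. When the sources are also recurrent and irreducible, they can be recovered from a finite record of one sensor, without a waveform model or any separation of their spectra.

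The algorithm has limitations. It needs numerical bounds on the time scales and on the irreducibility margin. Its exponents are large, and we have not tested it experimentally. Polynomial time is proved only under correlation decay and for the polynomial-phase sources of Theorem 3.4. Whether it is attainable under Assumptions 2.1, 2.2 and 2.4 alone remains open.
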